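# A Lower Bound for the Control-Affine Reformulation of Nonlinear Switched Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient methods detect the same optimality condition as needle variations when the dynamics are affine and the running cost is convex in the input. A standard way to reach this case is to add integrators. In this paper, we determine the price of such reductions. Consider a system with $m$ inputs and a control-affine model of it with $k$ inputs and fixed bounds on two derivatives. The model may have any number of added states, which are initialized from the initial state and move at speed at most $S$. We construct smooth systems with $m+O(\log k)$ states for which the reachable sets of every such model are wrong by $\Omega(k^{-3/m}/S)$ at some time. For $m\ge4$, a bank of integrators attains this order on all systems that, like ours, have two bounded derivatives and velocities spanning a space of bounded dimension. On the same class, the best worst-case error in the Hamiltonian has order $k^{-2/m}$ for every $m$. If the added states may be initialized freely, the best worst-case trajectory error lies between the orders $k^{-1-3/m}/S$ and $1/(kS)$. Finally, the convexification of a real analytic system has an exact model on any compact set, whereas some $C^\infty$ system with four states and one input has none.

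**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Theory

**Keywords:** Switched systems, Dynamic extension, Lower bounds

## 1. INTRODUCTION

A descent algorithm for optimal control can only detect the improvements that its variations reveal. For switched systems, the natural variation inserts a mode for a short time, as in the work of Axelsson et al. [2]. Gonzalez et al. [5] extend this approach to systems with state constraints and a continuous input, where the insertion becomes a needle variation. Their convergence theorem assumes that the continuous solver descends whenever a needle variation does (Assumption 4 in [5]). They justify this for control-affine dynamics with a convex running cost (Proposition 9). For all other dynamics, they propose to make the input a state and its derivative the new input (equation (31)). We ask how well this transformation, or any replacement for it, can preserve the original system.

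Several ways of simplifying the dependence on the input are known. Adding integrators is classical [9]. Convexifying over a finite set of modes produces a system that is affine in the mode weights [3, 12, 13]. Applied to a grid of $k$ values of an $m$-dimensional input, it gives an error of order $k^{-2/m}$. Ornelas parametrizes convex velocity sets exactly, but his parametrization is only Lipschitz and is not affine [10]. Koopman methods approximate the dynamics for each input value in a lifted space [8]. To our knowledge, none of these works bounds the number of inputs that an arbitrary control-affine model must have.

The closest lower bounds come from approximation theory and convex geometry. The order $k^{-2/m}$ is the classical width of a class of twice differentiable functions, and we borrow from that theory the use of disjoint bumps and a rank argument [11]. Widths alone do not settle our question. A model need not approximate any individual vector field, since the meaning of its inputs may change with the state, and it may also have memory. Grünbaum shows that no finite-dimensional symmetric convex body has all planar ones as central sections [6], while Burago and Ivanov embed compact Finsler manifolds isometrically in finite-dimensional normed spaces [4]. These are qualitative relatives of our results on exact models.

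In this paper, we prove a lower bound that holds for any number of added states and any compact input set. With Lipschitz constants fixed, with added states initialized from the initial state, and with the state dimension allowed to grow logarithmically, accuracy $\varepsilon$ at all final times requires on the order of $(S\varepsilon)^{-m/3}$ inputs. For $m\ge4$, we match this bound using integrators. This paper is organized as follows: Section 2 defines the models, Section 3 states the results, Section 4 proves the lower bounds, Section 5 constructs the models, Section 6 gives an example, and Section 7 concludes.

## 2. PROBLEM FORMULATION

Let $\mathcal Q=\{1,\dots,R\}$ be the set of modes, let $|\cdot|$ be the Euclidean norm, and let $U$ be the closed unit ball of $\mathbb R^m$. A control $\xi$ consists of a piecewise constant mode signal $q$ and a measurable input $u$ with values in $U$. Its trajectory solves

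$$\dot x=f_{q(t)}(x,u(t)),\qquad x(0)=x_0\in\mathbb R^n. \tag{1}$$

Since a running cost can be appended to the state, we consider only final costs. Without state constraints, the optimality function $\theta(\xi)\le0$ of [5] is the infimum, over insertions of a mode and an input value, of the derivative of the cost with respect to the length of the insertion.

**Assumption 1.** *Each $f_q:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is differentiable and bounded by $K_1$, and both $f_q$ and its derivative are $K_1$-Lipschitz.*

Let $\nu\le n$ be the dimension of the span of the values of the $f_q$. We define the convexified velocity set and the Hamiltonian by

$$F(x)=\operatorname{conv}\{f_q(x,u):q\in\mathcal Q,\ u\in U\},\qquad H(x,\zeta)=\min_{\omega\in F(x)}\zeta\cdot\omega .$$

Solutions of $\dot x\in F(x)$ are called *relaxed trajectories*. On a bounded time interval, they are exactly the uniform limits of trajectories of (1) with the same initial state [1, 3].

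**Definition 1 (Affine Model).** *Let $K,S\ge1$. A $(k,K,S)$-model consists of a finite-dimensional normed space $Z$, a nonempty compact set $V\subset\mathbb R^k$, a map $\iota:\mathbb R^n\to Z$, and dynamics for $y=(x,z)\in\mathbb R^n\times Z$ of the form*

$$\dot y=g(y,v)=G_0(y)+\sum_{i=1}^k v_iG_i(y),\qquad v(t)\in V,\qquad y(0)=(x_0,\iota(x_0)). \tag{2}$$

*We use the norm $\|y\|=\max\{|x|,\|z\|\}$. For each $v\in V$, the maps $g(\cdot,v)$ and $\iota$ are differentiable, they and their derivatives are $K$-Lipschitz, and the components of $g=(g^x,g^z)$ satisfy $|g^x|\le K$ and $\|g^z\|\le S$.*

By a *model trajectory* we mean the $x$-component of a solution of (2). The model is *sound* if all its trajectories are relaxed trajectories.

The transformation in [5], namely $\dot x=f_q(x,z)$ and $\dot z=v$ with $|v|\le S$, is a model with $k=m+R$ once the mode is encoded by a vertex of a simplex. Since $V$ need not be convex, any switched model with $R'$ modes that are affine in $k'$ inputs is also covered, with $k=R'(k'+1)$.

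We measure the error of a model in three ways, each time taking the supremum over $|x_0|\le1$.

- The *reachability error* $E_R(T)$, for $0<T\le1$, is the supremum over $t\le T$ of the Hausdorff distance between the sets of values $x(t)$ reachable by (1) and by (2). It bounds the error in the optimal value of every 1-Lipschitz final cost. We include all $t\le T$ because the final time in [5] is free.
- The *Hamiltonian error* $E_H$ is the supremum over $|\zeta|=1$ of $|\tilde H(x_0,\zeta)-H(x_0,\zeta)|$, where $\tilde H(x_0,\zeta)=\min_{v\in V}\zeta\cdot g^x((x_0,\iota(x_0)),v)$.
- A *free-start model* has a set of admissible maps $\iota$, one of which is chosen together with the input. For example, allowing all constant maps makes $z(0)$ a decision variable. Its error $E_F$ is the Hausdorff distance in $C([0,1],\mathbb R^n)$ between the two sets of trajectories.

## 3. MAIN RESULTS

In this section, we state our results, leaving their proofs to Sections 4 and 5. The lower bound needs only one mode.

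**Theorem 1.** *There are absolute constants $c,K_*>0$ with the following property. Let $m,d,k\ge1$ be integers and let $K\ge1$. There is a $C^\infty$ system with $R=1$, $n=d+m+2$, and $\nu\le m+2$, satisfying Assumption 1 with $K_1=K_*$, such that for every $S\ge1$, with*

$$\alpha=cK^{-3}k^{-2/m-2/d},\qquad \tau=cK^{-9/2}k^{-1/m-2/d}/S,$$

*the following hold.*

1. *For every $(k,K,S)$-model and every $t\in(0,\tau]$, there are $|x_0|\le1$ and $|\zeta|=1$ for which the infima of $\zeta\cdot x(t)$ under (1) and (2) differ by at least $\alpha t$. In particular, $E_R(T)\ge\alpha\min\{T,\tau\}$.*
2. *Every $(k,K,S)$-model has $E_H\ge\alpha$.*
3. *Every free-start $(k,K,S)$-model has $E_F\ge\alpha\tau/(14k)$.*

Since $\iota$ may be any constant, the second part applies at every value of the added state. It also limits the optimality condition that a solver working on the model can achieve.

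**Corollary 1.** *For the system of Theorem 1 and any sound $(k,K,S)$-model, there are an initial state and a linear final cost with unit gradient such that $\theta(\xi)\le-\alpha$ for every control $\xi$ of positive duration whose trajectory is a model trajectory.*

The next theorem shows how much integrators can achieve.

**Theorem 2.** *Under Assumption 1, there are $K$, depending only on $K_1$, and $k_0,C$, depending only on $K_1,m,R,\nu$, such that the following holds. For all $k\ge k_0$ and $S\ge1$, there is a sound $(k,K,S)$-model with convex $V$ for which $E_H\le Ck^{-2/m}$ and $E_R(T)\le Ck^{-2/m}T$. If $m\ge4$, it also satisfies*

$$E_R(T)\le Ck^{-2/m}\min\{T,\ k^{-1/m}/S\}.$$

*For every $m$, there is also a sound free-start $(k,K,S)$-model with $E_F\le C/(kS)$.*

When $d\ge\log_2k$, we have $k^{-2/d}\ge1/4$, so the two theorems combine as follows.

**Corollary 2.** *Fix $m$ and a sufficiently large $K$, and let $k$ be sufficiently large. Consider the single-mode systems that satisfy Assumption 1 with $K_1=K_*$ and $\nu\le m+2$, in any dimension $n\ge m+2+\log_2k$. With constants depending only on $m$ and $K$, the best $(k,K,S)$-model of the worst such system has*

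$$E_H=\Theta(k^{-2/m})\quad\text{and, if } m\ge4,\quad E_R(T)=\Theta\big(k^{-2/m}\min\{T,\ k^{-1/m}/S\}\big).$$

The system in Theorem 1 depends on $k$ and $K$. Our last theorem concerns exact models of a fixed system.

**Theorem 3.**

1. *There is a $C^\infty$ system with $R=m=1$ and $n=4$, satisfying Assumption 1, such that for all $k,K,S$, every model has $E_R(T)>0$ for all $T$ and every free-start model has $E_F>0$.*
2. *If $X\subset\mathbb R^n$ is compact and the $f_q$ are real analytic near $X\times U$, then there is a model with no added states, $C^\infty$ vector fields, and convex $V$ such that $g(x,V)=F(x)$ for all $x\in X$.*

## 4. LOWER BOUND ANALYSIS

We first construct the system, then show that any model is nearly of low rank over short times, and finally compare the two.

### 4.1 The System

Let $P$ be the power of two with $2(k+1)\le P<4(k+1)$. Let $M$ be a $P\times P$ Hadamard matrix, so that $M_{ij}=\pm1$ and $M^TM=PI$. Choose a center $p_0\in\mathbb R^d$ with $|p_0|\le1/2$, and parameters

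$$\Lambda=40K^3,\quad \eta=\tfrac14P^{-1/m},\quad 0<\ell\le\frac{\eta}{12\sqrt\Lambda},\quad \delta=\tfrac12\ell(P+1)^{-1/d},\quad 0<a\le\delta^2. \tag{3}$$

Let $B$ be the closed ball of radius $\ell$ about $p_0$. By comparing volumes, a maximal $r$-separated subset of a ball of radius $r'$ in $\mathbb R^j$ has at least $(r'/r)^j$ points. We can therefore choose $u_1,\dots,u_P\in\mathbb R^m$ of norm at most $1/2$ at mutual distances at least $2\eta$. Likewise, we can choose $p_1,\dots,p_P\in B$ so that $p_0,\dots,p_P$ are at mutual distances at least $2\delta$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/4]$ and zero on $[1,\infty)$, and write $\chi(w)=\chi_0(|w|^2)$ in every dimension. For a state $x=(p,x_2,x_3,x_4)\in\mathbb R^d\times\mathbb R^m\times\mathbb R\times\mathbb R$, define

$$b(p,u)=a\sum_{i,j=1}^PM_{ij}\,\chi\Big(\frac{u-u_i}{\eta}\Big)\chi\Big(\frac{p-p_j}{\delta}\Big),$$

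$$f(x,u)=\chi(u/2)\,\big(0,\ u,\ |u|^2,\ b(p,u)\big). \tag{4}$$

The factor $\chi(u/2)$ equals one on $U$. The supports of the terms of $b$ have disjoint interiors, and $a\le\delta^2\le\eta^2$. Hence Assumption 1 holds with an absolute constant $K_*$. Moreover,

$$b(p_0,\cdot)=0,\qquad b(p_j,u_i)=aM_{ij}.$$

Write $x^p=(p,0,0,0)$. Since $p$ does not move, the reachable set from $x^p$ at time $t$ is $x^p+tF(x^p)$.

The components $u$ and $|u|^2$ reveal which input produced a velocity. For $\omega=(\omega_1,\dots,\omega_4)$, let

$$D_i(\omega)=\omega_3-2u_i\cdot\omega_2+|u_i|^2.$$

This function is affine and 2-Lipschitz, and $D_i(f(x,u))=|u-u_i|^2$ for $u\in U$. The difference $b(p,u)-b(p,u_i)$ vanishes if $|u-u_i|\le\eta/2$, and its absolute value is always at most $2a$. Taking convex combinations gives

$$D_i(\omega)\ge0,\qquad |\omega_4-b(p,u_i)|\le\frac{8a}{\eta^2}D_i(\omega)\qquad\text{for all }\omega\in F(x^p). \tag{5}$$

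### 4.2 Mean Velocities of a Model

Fix a $(k,K,S)$-model and write $y^p=(x^p,\iota(x^p))$.

**Definition 2.** *A map $w:B\to\mathbb R^n$ is $T$-regular if there is $\bar v\in\mathbb R^k$ such that, for all $p\in B$,*

$$|w(p)+w(2p_0-p)-2w(p_0)|\le\Lambda\ell^2, \tag{6}$$

$$|w(p)-w(p_0)-g^x(y^p,\bar v)+g^x(y^{p_0},\bar v)|\le\Lambda ST\ell. \tag{7}$$

Since $g$ is affine in $v$, convex combinations of $T$-regular maps are $T$-regular.

**Proposition 1.** *Let $T\le1/K$, let $I\subset[0,T]$ be an interval of positive length, and fix a model input $v(\cdot)$. Let $w(p)$ be the mean over $I$ of $\dot x$ along the solution of (2) from $y^p$. Then $w$ is $T$-regular.*

*Proof.* Let $y_0,y_+,y_-$ be the solutions from $y^{p_0},y^p,y^{2p_0-p}$, and let $\Delta_\pm=y_\pm-y_0$. We have $\|\Delta_\pm(0)\|\le K\ell$, so Gronwall's inequality gives $\|\Delta_\pm\|\le3K\ell$ on $[0,T]$. By Taylor's theorem, $s=\Delta_++\Delta_-$ satisfies

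$$\|s(0)\|\le K\ell^2,\qquad \|\dot s\|\le K\|s\|+9K^3\ell^2.$$

Thus $\|s\|\le30K^2\ell^2$ and $\|\dot s\|\le39K^3\ell^2$. Averaging $\dot s$ over $I$ proves (6).

Next, observe that

$$\dot\Delta_+(t)=\int_0^1 \frac{\partial g}{\partial y}\big(y_0(t)+r\Delta_+(t),v(t)\big)\,\Delta_+(t)\,dr.$$

Replacing $y_0(t)$ and $\Delta_+(t)$ by their initial values turns the right side into $g(y^p,v(t))-g(y^{p_0},v(t))$. This replacement moves the point of evaluation by at most $KSt$, because $\|g\|\le KS$. It moves the last factor by at most $3K^2\ell t$. The total change is therefore at most

$$K\cdot KSt\cdot3K\ell+K\cdot3K^2\ell t\le6K^3ST\ell.$$

Averaging over $I$ proves (7), with $\bar v$ the mean of $v$ over $I$. ∎

Define

$$T_*=\frac{a}{8\Lambda S\ell},$$

and note that $T_*\le1/K$ by (3). The next proposition is the main step. It shows that a model input which imitates $u_i$ at $p_0$ must imitate the same $u_i$ throughout $B$, which is incompatible with low rank.

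**Proposition 2.** *Let $T\le T_*$ and let $w_1,\dots,w_P$ be $T$-regular. Suppose that, for all $i$ and all $p\in B$,*

$$\operatorname{dist}(w_i(p),F(x^p))\le\gamma,\qquad |w_i(p_0)-f(x^{p_0},u_i)|\le\gamma.$$

*Then $\gamma\ge a/7$.*

*Proof.* The hypotheses and (5) give $D_i(w_i(p_0))\le2\gamma$ and $D_i(w_i(2p_0-p))\ge-2\gamma$. Since $D_i$ is affine, (6) implies

$$D_i(w_i(p))\le6\gamma+2\Lambda\ell^2.$$

Apply (5) to the point of $F(x^p)$ nearest to $w_i(p)$. Using (3), we obtain

$$|(w_i(p))_4-b(p,u_i)|\le\gamma+\frac{8a}{\eta^2}\big(8\gamma+2\Lambda\ell^2\big)\le2\gamma+\frac a9. \tag{8}$$

Let $\bar v^{\,i}$ be the vector associated with $w_i$ in Definition 2, and define

$$A_{ij}=\big(g^x(y^{p_j},\bar v^{\,i})-g^x(y^{p_0},\bar v^{\,i})\big)_4.$$

By (2), the matrix $A$ has rank at most $k+1\le P/2$. Combining (7), (8), and $|(w_i(p_0))_4|\le\gamma$ yields

$$|A_{ij}-aM_{ij}|\le3\gamma+\frac a9+\frac a8\le3\gamma+\frac a4.$$

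The kernel of $A$ contains $P/2$ orthonormal vectors, and $aM-A$ maps each of them to a vector of squared length $a^2P$. Hence

$$\sum_{i,j}(A_{ij}-aM_{ij})^2\ge a^2P^2/2.$$

It follows that $3\gamma+a/4\ge a/\sqrt2$, so $\gamma\ge a/7$. ∎

### 4.3 Proofs of the Lower Bounds

*Proof of Theorem 1.* We argue for arbitrary parameters satisfying (3), and choose them at the end.

Let $0<t\le T_*$. Suppose that the infima of $\zeta\cdot x(t)$ differ by less than $at/8$ for all unit vectors $\zeta$ and all initial states $x^p$ with $p\in B$. By separation, the closed convex hull of the model's reachable set is then within Hausdorff distance $at/8$ of $x^p+tF(x^p)$.

Fix $\gamma\in(a/8,a/7)$. For each $i$, some finite convex combination of model endpoints from $x^{p_0}$ lies within $\gamma t$ of $x^{p_0}+tf(x^{p_0},u_i)$. Apply the same model inputs from $x^p$, and let $w_i(p)$ be the same convex combination of their mean velocities over $[0,t]$. These maps are $t$-regular by Proposition 1. Also, $x^p+tw_i(p)$ lies in the convex hull of the model's reachable set, so $\operatorname{dist}(w_i(p),F(x^p))\le\gamma$. This contradicts Proposition 2, and proves the first part with $a/8$ and $T_*$ in place of $\alpha$ and $\tau$.

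For the second part, the optimal value for (1) is $\zeta\cdot x^p+tH(x^p,\zeta)$. Along any solution of (2),

$$|g^x(y(t),v)-g^x(y(0),v)|\le K^2St\qquad\text{for all }v\in V. \tag{9}$$

The optimal value for (2) is thus within $K^2St^2$ of $\zeta\cdot x^p+t\tilde H(x^p,\zeta)$. Letting $t\to0$ in the first part and using compactness, we find $p\in B$ and a unit vector $\zeta$ with

$$|\tilde H(x^p,\zeta)-H(x^p,\zeta)|\ge a/8. \tag{10}$$

For the third part, suppose that $E_F<\varepsilon$. Divide $[0,T_*]$ into equal intervals $I_1,\dots,I_P$, and consider a trajectory of (1) from $x^{p_0}$ that uses $u_i$ on $I_i$. Some $\iota$ and $v(\cdot)$ reproduce it to within $\varepsilon$. Keep this choice, and let $w_i(p)$ be the mean velocity over $I_i$ of the model trajectory from $x^p$. That trajectory is within $\varepsilon$ of a trajectory of (1), whose mean velocities lie in $F(x^p)$. Propositions 1 and 2 therefore apply with $\gamma=2\varepsilon P/T_*$. Hence $E_F\ge aT_*/(14P)$.

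Finally, take $p_0=0$, $\ell=\eta/(12\sqrt\Lambda)$, and $a=\delta^2$. Since $P+1\le8k$, we have $\eta\ge k^{-1/m}/32$ and $\delta\ge\ell k^{-1/d}/16$. For a small absolute constant $c$, this gives $a/8\ge\alpha$ and $T_*\ge\tau$, and all three parts follow. ∎

*Proof of Corollary 1.* Applying soundness to constant model inputs gives $\tilde H\ge H$. Take $x^p$ and $\zeta$ as in (10), with final cost $\zeta\cdot x$. If the trajectory of $\xi$ is a model trajectory, then (9) gives, for almost every $t$,

$$\zeta\cdot f(x^p,u(t))\ge H(x^p,\zeta)+\alpha-K^2St.$$

At a Lebesgue point $t$, inserting an input that attains $H(x^p,\zeta)$ changes the cost at a rate of at most $-\alpha+K^2St$. Let $t\to0$. ∎

*Proof of Theorem 3, part 1.* Let $m=d=1$. For each $j\ge1$, construct a function $b_j$ as in Section 4.1 with $k=K=j$, center $2^{-j}$, and $\ell\le2^{-j}/8$. Choose its amplitude so small that all its derivatives of order at most $j+2$ are bounded by $2^{-j}$.

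The function $b_j$ vanishes unless $|p-2^{-j}|\le2^{-j}/4$, and these intervals are disjoint. Thus $b=\sum_jb_j$ is $C^\infty$ and agrees with $b_j$ on the $j$th ball. Define $f$ by (4). Any model is a $(j,j,S)$-model for large $j$, after adding zero vector fields. The proof of Theorem 1 on the $j$th ball gives $E_R(T)\ge a\min\{T,T_*\}/8>0$ and, in the free-start case, $E_F\ge aT_*/(14P)>0$. ∎

## 5. CONSTRUCTION OF THE MODELS

In this section, we first prove Theorem 2 and then construct the exact model of an analytic system.

### 5.1 A Bank of Integrators

Throughout this subsection, $C$ denotes constants that depend only on $K_1,m,R,\nu$.

The map $\Pi(z)=z\sin|z|/|z|$ is smooth on $\mathbb R^m$, takes values in $U$, and has first and second derivatives bounded by absolute constants. Every input can be written as $u(t)=\Pi(\hat u(t))$, where $\hat u$ is measurable with values in $\Omega=[-2,2]^m$. Set $\hat f_q(x,z)=f_q(x,\Pi(z))$.

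A *register* is an added state $z_j\in\mathbb R^m$ with an assigned mode $q_j$. Given finitely many registers, consider

$$\dot x=\sum_j\lambda_j\hat f_{q_j}(x,z_j),\qquad \dot z_j=S\beta_j, \tag{11}$$

where $\lambda$ lies in the probability simplex and $|\beta_j|\le1$. With $\|z\|=\max_j|z_j|$ and constant $\iota$, this is a sound model. Its constant $K$ depends only on $K_1$, its input set is convex, and it has $m+1$ inputs per register.

Early in a trajectory, registers have had little time to move, so they must be spread evenly. Later, they can gather where they are needed. We allocate them accordingly.

*Proof of Theorem 2.* For an integer $L\ge1$ and $0\le l\le L$, let

$$\rho=4\cdot2^{-L},\qquad \rho_l=2^l\rho,\qquad t_l=\sqrt m\,\rho_l/S,\qquad h_l=t_l/12^l.$$

A *cell of level $l$* is a mode together with a cube in the dyadic partition of $\Omega$ of side $\rho_l$. For each mode, place one stationary register at every vertex of the level-zero grid. If $m\ge4$, also give each cell of level $l$ a total of $12^l+1$ groups of $\nu+1$ registers, starting at the center of its cube. The number of these additional registers is at most

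$$2R(\nu+1)\sum_{l=0}^L12^l\,2^{m(L-l)}\le8R(\nu+1)2^{mL}.$$

The model thus has at most $C_02^{mL}$ inputs, where $C_0$ depends only on $m,R,\nu$. For $k\ge C_02^m$, choose the largest $L$ with $C_02^{mL}\le k$. Then $\rho\le Ck^{-1/m}$.

Multilinear interpolation uses convex weights and reproduces affine functions. The stationary registers therefore reproduce each $\hat f_q(\cdot,\hat u)$, with $\hat u\in\Omega$, uniformly to within $C\rho^2$. Together with soundness and Gronwall's inequality, this gives $E_H\le C\rho^2$ and $E_R(T)\le C\rho^2T$.

Now let $m\ge4$. Fix a trajectory $x(\cdot)$ of (1) on $[0,T]$, with control $(q,\hat u)$. By soundness, it suffices to approximate $x(T)$. Use interpolation on $[0,t_0]$. Let stage $l$ be $[t_l,t_{l+1}]$ for $l<L$, and let stage $L$ be $[t_L,\infty)$. Divide stage $l$ into windows of length $h_l$, and truncate all intervals at $T$.

Consider a window $I$ of stage $l$ that begins at $t'$. For a cell of level $l$ with mode $q$, let $I'\subset I$ be the set of times at which the control lies in that cell. If $I'$ has positive measure, Carathéodory's theorem expresses the mean of $\hat f_q(x(t'),\hat u(t))$ over $I'$ as a convex combination of $\nu+1$ values $\hat f_q(x(t'),z)$ with $z$ in the cube. Hold one group of the cell's registers at these points during $I$, and use these convex weights at the times in $I'$.

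Use the groups of each cell in cyclic order. Each group then has at least time $t_l$ to move before each use. This is enough to cross its cube at speed $S$, so the prescription is realized by an admissible input of (11).

Let $\tilde x$ be the resulting model trajectory, and write its equation as

$$\dot{\tilde x}=\hat f_{q(t)}(\tilde x,\hat u(t))+r_t(\tilde x).$$

On a window $I$ of stage $l$, the map $r_t$ is bounded by $C\rho_l$. It is also $C\rho_l$-Lipschitz, because $\partial\hat f_q/\partial x$ is Lipschitz in $z$. By construction, $\int_Ir_t(x(t'))\,dt=0$.

As in the analysis of rounding schemes [12], consider the accumulated defect $W(t)=\int_0^tr_s(x(s))\,ds$. Since $|x(t)-x(t')|\le K_1h_l$ on $I$, the net change of $W$ across $I$ is at most $C\rho_lh_l|I|$. Within $I$, it differs from $W(t')$ by at most $C\rho_lh_l$. Consequently,

$$|W(T)|+\int_0^T|W(t)|\,dt\le C\Gamma,\qquad \Gamma=\rho^2\min\{T,t_0\}+\sum_I\rho_lh_l|I|,$$

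where each window is counted with its own level $l$. The function $e=\tilde x-x-W$ satisfies $e(0)=0$ and $|\dot e|\le K(|e|+|W|)$. Gronwall's inequality gives

$$|\tilde x(T)-x(T)|\le C\Gamma,\qquad |\tilde x(t)-x(t)|\le C(\Gamma+\rho_lh_l)\ \text{ on stage }l. \tag{12}$$

It remains to bound $\Gamma$. We have $\rho_lh_l=\sqrt m\,\rho^23^{-l}/S$. Stage $l<L$ has length at most $t_l$, so it contributes at most $m\rho^3(2/3)^l/S^2$. Stage $L$ has length at most one, so it contributes at most $\sqrt m\,\rho^23^{-L}/S\le\sqrt m\,\rho^3/S$. Windows occur only if $T>t_0\ge\rho/S$. Therefore

$$\Gamma\le C\rho^2\min\{T,\rho/S\}.$$

This bound is nondecreasing in $T$, and the estimate for $E_R(T)$ follows.

For the free-start model, let $m$ be arbitrary. Use the single cube $\Omega$ for each mode, with $N+1$ groups of $\nu+1$ registers, where $N\ge1$ is the largest number allowed by the $k$ inputs (enlarging $k_0$ if necessary). Use windows of length $h=4\sqrt m/(NS)$ from time zero, and choose $z(0)$ so that each group is in position for its first use. The argument for (12) gives an error of at most $Ch\le C/(kS)$ throughout $[0,1]$. ∎

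*Remark:* For $m=3$, replacing $12^l$ by $8^l$ uses $O(L8^L)$ inputs and gives $\Gamma\le CL\rho^3/S$. Hence $E_R(1)\le C(\log k)^2/(kS)$, which matches Theorem 1 up to the logarithmic factor when $d\ge\log_2k$.

### 5.2 Exact Models of Analytic Systems

We use two facts from [7, Chapter II]. The first is that the ring of holomorphic germs at a point is Noetherian. The second is the following consequence of Cartan's theorem on modules of germs (Section D of that chapter).

**Proposition 3 (Cartan).** *Let $\Phi_1,\dots,\Phi_N$ be holomorphic maps from a neighborhood $O$ of $x_*\in\mathbb C^n$ to $\mathbb C^r$. There are a neighborhood $O'\subset O$ of $x_*$ and a constant $C'$ with the following property. Every bounded holomorphic $\Phi:O\to\mathbb C^r$ whose germ at $x_*$ lies in the module generated by the germs of the $\Phi_i$ can be written on $O'$ as $\sum_ic_i\Phi_i$, with holomorphic coefficients satisfying $\sup_{O'}|c_i|\le C'\sup_O|\Phi|$.*

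*Proof of Theorem 3, part 2.* For $\kappa=(q,u)\in\mathcal Q\times U$, write $f_\kappa=f_q(\cdot,u)$. Fix $x_*\in X$. By compactness of $U$, the maps $(f_\kappa,1)$ extend to uniformly bounded holomorphic maps on a common neighborhood of $x_*$. The module generated by their germs is generated by finitely many of them, with indices $\kappa_1,\dots,\kappa_N$. We may assume $N\ge2$.

Apply Proposition 3 and take real parts. On a real open ball $B'$ about $x_*$, we obtain

$$f_\kappa(x)=\sum_{i=1}^Nc_i(x,\kappa)f_{\kappa_i}(x),\qquad \sum_{i=1}^Nc_i(x,\kappa)=1.$$

By Cauchy's estimates, after shrinking $B'$, the vector $c(\cdot,\kappa)$ and its first two derivatives are bounded uniformly in $\kappa$.

Fix $\kappa$ and $\bar x\in B'$, and let $\hat c$ be the first-order Taylor polynomial of $c(\cdot,\kappa)$ at $\bar x$. Its coordinates sum to one, and $|\hat c(x)-c(x,\kappa)|\le C_1|x-\bar x|^2$ for a uniform $C_1>0$. Within its affine hull, the probability simplex in $\mathbb R^N$ contains a closed ball of some radius $r_0>0$ about its barycenter $\bar c$. Define

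$$s(x)=\frac{C_1}{r_0}|x-\bar x|^2,\qquad Q(x)=(1-s(x))\,\hat c(x)+s(x)\,\bar c,$$

and shrink $B'$ so that $s(x)\le1$ for all $x,\bar x\in B'$. For $x\ne\bar x$,

$$Q=(1-s)\,c+s\Big[\bar c+\frac{1-s}{s}(\hat c-c)\Big],$$

and the bracketed vector lies in the simplex. Hence $\sum_iQ_i(x)f_{\kappa_i}(x)$ belongs to $F(x)$ for all $x\in B'$, and it equals $f_\kappa(\bar x)$ at $x=\bar x$.

Each $Q$ is a polynomial map of degree at most three, with coefficients bounded uniformly in $\kappa$ and $\bar x$. Let $V$ be the closed convex hull of these coefficient vectors, and let $Q^v$ be the polynomial map with coefficient vector $v$. Then

$$g(x,v)=\sum_iQ^v_i(x)f_{\kappa_i}(x)$$

is linear in $v$. Since $F(x)$ is closed and convex, $g(x,V)=F(x)$ for all $x\in B'$.

Finally, cover $X$ by finitely many such balls, with local models $(g_j,V_j)$. Choose smooth nonnegative functions $\varphi_j$, compactly supported in the respective balls, that sum to one on $X$. The model $\sum_j\varphi_j(x)g_j(x,v^j)$ with input set $\prod_jV_j$ has velocity set $\sum_j\varphi_j(x)F(x)=F(x)$ at every $x\in X$. ∎

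## 6. EXAMPLE

We illustrate why a single integrator does not provide the descent property assumed in [5], even when its initial value is free. Consider

$$\dot x=u^2(1+2u),\qquad x(0)=0,\qquad |u|\le1,$$

with the final state as the cost. After adding an integrator, we have $\dot x=z^2(1+2z)$ and $\dot z=v$.

For any positive duration, the choice $z(0)=0$ and $v\equiv0$ has cost zero. Small changes of $z(0)$, of the duration, and of $v$ in $L^2$ keep $z>-1/2$, so the cost stays nonnegative. This choice is therefore a local minimizer of the transformed problem, for every speed bound. In the original problem, inserting $u=-1$ lowers the cost at unit rate, so $\theta=-1$.

The system is analytic, and $\dot x=v$ with $v\in[-1,3]$ is an exact model in which this descent direction is visible to a gradient method. Theorem 3 shows that an exact model exists on compact sets for every analytic system, but not for every smooth one.

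## 7. CONCLUSION

This paper determines how far the reduction to control-affine dynamics proposed in [5] can be improved when Lipschitz constants are held fixed. On the class of Corollary 2, added states cannot improve the order $k^{-2/m}$ of the Hamiltonian error. For $m\ge4$, integrators achieve reachability error of order $k^{-3/m}/S$, and no model in the sense of Definition 1 does better.

The lower bound for reachable sets is witnessed at a short final time, and we do not claim it at a prescribed final time of order one. It also does not cover reformulations that enforce the dynamics through a penalty in the cost. The sharp order remains open for fixed state dimension, for long horizons when $m\le3$, and for free-start models.
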